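# The inertial KM-type extragradient scheme can converge strongly on an arbitrary $G_\delta$ set of step sizes and constant weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial KM-type extragradient scheme of AlNemer, Ali and Kazmi converges weakly in Hilbert space. We study the set of pairs (step size, constant weight) for which it converges strongly from every starting point. Under the hypotheses of their theorem, this set does not depend on the inertial and relaxation parameters, and in a separable space it is a $G_\delta$ set. Our main example shows that every $G_\delta$ subset of the parameter rectangle occurs, even for linear mappings on a cone and a problem with a unique solution. For instance, convergence can be strong from every starting point exactly when the weight is irrational. In contrast, if the monotone mapping is a gradient and the nonexpansive mappings are proximal mappings, the set is either empty or the whole rectangle.

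**MSC:** 47H09; 47J25; 47J26; 49J40

**Keywords:** Hierarchical fixed point problem; Variational inequality; Inertial KM-type scheme; Strong convergence; Counterexample

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $\mathcal P_{\mathcal C}$ is the metric projection. The mappings $U,V:\mathcal C\to\mathcal C$ are nonexpansive, with fixed point sets $\mathrm F(U)$ and $\mathrm F(V)$, and $h:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, $L>0$. The hierarchical fixed point problem of Moudafi and Maingé [1] asks for $\bar u\in\mathrm F(U)$ with
$$\langle \bar u-V\bar u,\bar u-u\rangle\le0,\quad\forall u\in \mathrm F(U).\tag{1.1}$$
The variational inequality asks for $\bar u\in\mathcal C$ with
$$\langle h\bar u,v-\bar u\rangle\ge0,\quad\forall v\in\mathcal C.\tag{1.2}$$
We write $\Phi$ and $\mathrm{Sol(VI)}$ for their solution sets, and we always assume
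$$\Gamma:=\mathrm{Sol(VI)}\cap\Phi\cap\mathrm F(V)=\mathrm{Sol(VI)}\cap\mathrm F(U)\cap\mathrm F(V)\ne\emptyset .$$

In 2007, Moudafi [2] treated (1.1) by a Krasnoselski–Mann (KM) scheme built from the weighted means $T_\sigma:=\sigma V+(1-\sigma)U$. Boţ, Csetnek and Hendrich [3] gave parameter conditions for inertial KM schemes, and Dong, Lu and Yang [4] added inertia to Korpelevich's extragradient method [5] for (1.2). In 2021, AlNemer, Ali and Kazmi [6] combined these methods:
$$\left.\begin{aligned}t_k&=u_k+\eta_k(u_k-u_{k-1}),\\ v_k&=\mathcal P_{\mathcal C}(t_k-\mu ht_k),\\ w_k&=\mathcal P_{\mathcal C}(t_k-\mu hv_k),\\ u_{k+1}&=(1-\alpha_k)t_k+\alpha_kT_{\sigma_k}w_k.\end{aligned}\right\}\tag{1.3}$$
They proved weak convergence to a point of $\Gamma$ under the conditions recalled in Section 2.

Weak convergence cannot in general be replaced by strong convergence in results of this kind. Counterexamples were given by Genel and Lindenstrauss [7] for the KM scheme, by Güler [8] for the proximal point method, and by Hundal [9] for alternating projections. The example closest to (1.3) is that of Bauschke, Matoušková and Reich [10], for the mean of two projections with weight $1/2$. Recent examples are due to Bauschke and Tung [11] and to Bùi, Luo and Wang [12]. On the other hand, KM iterates of a linear nonexpansive mapping converge strongly [13, 14].

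These results do not say how the type of convergence varies with the parameters when the problem is fixed. The question is natural for (1.3), because the step size $\mu$ and the weight $\sigma$ change the balance between three mappings without changing $\Gamma$. One might hope that strong convergence for one choice implies it for all choices, or at least for nearby ones.

In this paper we answer the question for constant weights. Put $\Pi:=(0,1/L)\times(0,1)$. Let $\mathrm{SC}$ be the set of $(\mu,\sigma)\in\Pi$ for which (1.3), with $\sigma_k\equiv\sigma$ and with $\alpha_k,\eta_k$ as in [6], converges strongly from every starting point. We prove the following.

- The set $\mathrm{SC}$ does not depend on $\{\alpha_k\}$ and $\{\eta_k\}$. If $\mathcal H$ is separable, it is a $G_\delta$ set, that is, a countable intersection of open sets (Theorem 3.2).
- Every $G_\delta$ subset of $\Pi$ equals $\mathrm{SC}$ for some linear $h,U,V$ with $\mathcal C=\ell^2_+\times\ell^2$ and $\Gamma=\{0\}$ (Theorem 4.1). This is the main result.
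- If $h$ is a gradient and $U,V$ are proximal mappings, then $\mathrm{SC}$ is $\emptyset$ or $\Pi$ (Theorem 3.2(d)).

To our knowledge, no earlier example shows that strong convergence from all starting points can depend on the weight at all.

Two of our methods have well-known precedents. Transferring convergence between processes by comparing their tails goes back to Passty [15]; see also [8, 16]. Moving a vector along an orthonormal sequence with summable losses is the principle behind [7, 9, 17]. We insert into each move a loss that occurs only for prescribed pairs $(\mu,\sigma)$. It comes from resonance with a bank of oscillators, a source of friction familiar in physics [18].

## 2 Preliminaries

We use the following standard facts; see [19]. The point $w=\mathcal P_{\mathcal C}x$ satisfies $\langle x-w,z-w\rangle\le0$ for all $z\in\mathcal C$. If $T$ is nonexpansive and $B=I-T$, then
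$$2\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2.\tag{2.1}$$
If $T$ is the proximal mapping of a proper lower semicontinuous convex function, then $B$ is the $1$-Lipschitz gradient of a convex function, the Moreau envelope.

**Definition 2.1** (i) A *schedule* is a pair $(\{\alpha_k\},\{\eta_k\})$ such that $\{\eta_k\}$ is nondecreasing, $\eta_1=0$, $\eta_k\le\eta<1$, and for some $\alpha,\delta,\varsigma>0$,
$$\alpha\le\alpha_k\le\frac{\delta-\eta(\gamma+\varsigma)}{\delta(1+\gamma+\varsigma)},\qquad\gamma:=\eta(1+\eta)+\eta\delta.\tag{2.2}$$
The *basic schedule* is $\alpha_k\equiv\frac12$, $\eta_k\equiv0$.

(ii) A *choice of parameters* consists of a schedule, a step size $\mu\in(0,1/L)$, and weights $\sigma_k$ in a compact interval $[c,d]\subset(0,1)$. A sequence $\{u_k\}$ generated by (1.3) is a *run*. Since $\eta_1=0$, we take $u_0=u_1$.

(iii) The data are *potential* if $h$ is the gradient of a convex function and $U,V$ are restrictions to $\mathcal C$ of proximal mappings.

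The conditions in (i) and (ii) are those of [6].

**Lemma 2.1** ([6, Theorem 3.1]) *For every choice of parameters, every run converges weakly to a point of $\Gamma$.*

The next lemma is the estimate of [3], with room left for errors.

**Lemma 2.2** *For every schedule there are $\vartheta\in(0,1)$ and $M>0$ with the following property. Suppose that $x_0=x_1$ and that, for $k\ge1$,*
$$\bar x_k=x_k+\eta_k(x_k-x_{k-1}),\qquad x_{k+1}=\bar x_k-\alpha_ka_k,\qquad 2\langle a_k,\bar x_k\rangle\ge(1-\vartheta)\|a_k\|^2-\varepsilon_k,$$
*where $\varepsilon_k\ge0$. Then*
$$\sup_k\|x_k\|^2+\sum_k\|x_{k+1}-x_k\|^2+\sum_k|\langle a_k,\bar x_k\rangle|\le M\Big(\|x_1\|^2+\sum_k\varepsilon_k\Big).$$

*Proof* Take $\vartheta=\alpha\varsigma/8$, which is less than $1$ by (2.2). Put $\phi_k=\|x_k\|^2$, $\Delta_k=x_k-x_{k-1}$ and
$$\omega_k=2\langle a_k,\bar x_k\rangle-(1-\vartheta)\|a_k\|^2+\varepsilon_k\ge0.$$
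Expanding squares gives
$$\begin{aligned}\phi_{k+1}={}&(1+\eta_k)\phi_k-\eta_k\phi_{k-1}+\eta_k(1+\eta_k)\|\Delta_k\|^2\\&-\alpha_k(1-\alpha_k)\|a_k\|^2+\alpha_k\big(\vartheta\|a_k\|^2-\omega_k+\varepsilon_k\big).\end{aligned}$$
By Young's inequality,
$$\alpha_k^2\|a_k\|^2=\|\Delta_{k+1}-\eta_k\Delta_k\|^2\ge\frac{\delta\alpha_k}{\eta_k+\delta\alpha_k}\|\Delta_{k+1}\|^2-\eta_k\delta\alpha_k\|\Delta_k\|^2 .$$
The upper bound in (2.2) says that $\delta(1-\alpha_k)\ge(\gamma+\varsigma)(\eta+\delta\alpha_k)$. Hence
$$\alpha_k(1-\alpha_k)\|a_k\|^2\ge(\gamma+\varsigma)\|\Delta_{k+1}\|^2-\eta\delta\|\Delta_k\|^2.$$
Since $\{\eta_k\}$ is nondecreasing, $\psi_k:=\phi_k-\eta_k\phi_{k-1}+\gamma\|\Delta_k\|^2$ satisfies
$$\psi_{k+1}-\psi_k\le-\varsigma\|\Delta_{k+1}\|^2+\tfrac\varsigma4\big(\|\Delta_{k+1}\|^2+\|\Delta_k\|^2\big)-\alpha\omega_k+\varepsilon_k .$$
With $E=\phi_1+\sum_k\varepsilon_k$, summation yields
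$$\psi_{n+1}+\frac\varsigma2\sum_{k\le n}\|\Delta_{k+1}\|^2+\alpha\sum_{k\le n}\omega_k\le E .$$
Thus $\phi_{n+1}\le\eta\phi_n+E$, so $\phi_n\le E/(1-\eta)$ and $\psi_{n+1}\ge-\eta E/(1-\eta)$. Both sums, and hence also $\sum\|a_k\|^2$, are therefore at most a constant times $E$. Finally, $2|\langle a_k,\bar x_k\rangle|\le\omega_k+\|a_k\|^2+\varepsilon_k$. $\square$

Fix $q\in\Gamma$. For $p=(\mu,\sigma)\in\Pi$ and $x\in\mathcal H$, let $v=\mathcal P_{\mathcal C}(x-\mu hx)$ and $w=\mathcal P_{\mathcal C}(x-\mu hv)$, and define
$$S_px=T_\sigma w,\qquad A_p=I-S_p,\qquad D_p(x)=\langle A_px,x-q\rangle .$$
The mapping $S_p$ need not be nonexpansive. The next lemma is a substitute for (2.1), with an error that involves only one of the two points.

**Lemma 2.3** (a) *$\|A_px\|^2\le2D_p(x)$ for all $x\in\mathcal H$.*

(b) *Let $p,p'\in\Pi$, $\lambda\in(0,1]$ and $\vartheta\in(0,1)$. Assume either that $p'=p$ and $\lambda=1$, or that the data are potential and*
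$$\lambda\mu\le\mu',\qquad\lambda\sigma\le\sigma',\qquad\lambda(1-\sigma)\le1-\sigma'.$$
*Then, for all $x,x'\in\mathcal H$, the vector $a=A_{p'}x'-\lambda A_px$ satisfies*
$$2\langle a,x'-x\rangle\ge(1-\vartheta)\|a\|^2-MD_p(x).$$
*Here $M$ depends only on $\vartheta,L,\mu,\mu'$ and a positive lower bound for $\min\{\sigma,1-\sigma\}$.*

*Proof* (a) Put $\kappa=\mu L$, $r=\|x-v\|$, $m=x-w$, $g=w-T_\sigma w$, $n=m-\mu hv$ and $\varepsilon=\langle n,w-v\rangle$. Then $A_px=m+g$. The projection inequality for $w$ gives
$$\varepsilon\ge0,\qquad\langle n,v-z\rangle\ge-\varepsilon,\quad\forall z\in\mathcal C.\tag{2.3}$$
The projection inequality for $v$ gives $\varepsilon\le\kappa r\|w-v\|-\|w-v\|^2$. Thus, as in [20],
$$\|w-v\|^2+2\varepsilon\le\kappa^2r^2.\tag{2.4}$$
Consequently $\|m\|\le2r$ and
$$2\langle m,x-v\rangle=\|m\|^2+r^2-\|w-v\|^2\ge\|m\|^2+(1-\kappa^2)r^2+2\varepsilon.\tag{2.5}$$
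Write $D:=D_p(x)=\langle m,x-v\rangle+\langle m,v-q\rangle+\langle g,m\rangle+\langle g,w-q\rangle$. By (2.3) and (2.5),
$$2D\ge\|A_px\|^2+(1-\kappa^2)r^2+2\mu\langle hv,v-q\rangle+\big(2\langle g,w-q\rangle-\|g\|^2\big).$$
All four terms are nonnegative, by monotonicity of $h$, (1.2) and (2.1). This proves (a). It also shows that
$$r^2,\quad\|m\|^2,\quad\varepsilon,\quad\|g\|^2,\quad\langle hv,v-q\rangle,\quad\langle g,w-q\rangle\quad\text{are all }O(D).\tag{2.6}$$

(b) Use primes for the quantities belonging to $(p',x')$. Put $\hat m=m'-\lambda m$ and $\hat g=g'-\lambda g$, so that $a=\hat m+\hat g$. We claim that
$$\langle\hat m,v'-v\rangle\ge-\varepsilon'-O(D),\qquad 2\langle\hat g,w'-w\rangle\ge\|\hat g\|^2-O(D).\tag{2.7}$$
We have
$$\hat m=\lambda\mu(hv'-hv)+(\mu'-\lambda\mu)hv'+n'-\lambda n.$$
If $p'=p$ and $\lambda=1$, the claim follows from monotonicity, (2.1), (2.3) and (2.6).

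In the potential case write $h=\nabla f$. Since $q$ minimizes $f$ on $\mathcal C$,
$$\langle hv',v'-v\rangle\ge f(v')-f(v)\ge f(q)-f(v)\ge-\langle hv,v-q\rangle,$$
and the first inequality of (2.7) follows again. Next let $B$ be $I-V$ or $I-U$, and write $B=\nabla\varphi$ with $\varphi$ the Moreau envelope. The point $q$ minimizes $\varphi$, so $\varphi(w')-\varphi(q)\ge\frac12\|Bw'\|^2$. Therefore
$$2\langle Bw',w'-w\rangle\ge2\varphi(w')-2\varphi(w)\ge\|Bw'\|^2-2\langle Bw,w-q\rangle .$$
Take a convex combination of this inequality and (2.1). By convexity of $\|\cdot\|^2$ and $\langle Bw,w-q\rangle\ge0$, we obtain for $\beta\in[0,1]$
$$2\langle Bw'-\beta Bw,w'-w\rangle\ge\|Bw'-\beta Bw\|^2-2\langle Bw,w-q\rangle .$$
Use $\beta=\lambda\sigma/\sigma'$ for $I-V$ and $\beta=\lambda(1-\sigma)/(1-\sigma')$ for $I-U$, and average with the weights $\sigma'$ and $1-\sigma'$. Since $\langle Bw,w-q\rangle\le\langle g,w-q\rangle/\min\{\sigma,1-\sigma\}$, this proves (2.7).

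Now write $x'-x=(x'-v')+(v'-v)+(v-x)$. Apply (2.5) at $x'$, then (2.6), (2.7) and $\|\hat m\|\le2r'+O(\sqrt D)$. The terms $2\varepsilon'$ cancel, leaving
$$2\langle\hat m,x'-x\rangle\ge\|\hat m\|^2+(1-\kappa'^2)r'^2-O(r'\sqrt D+D).$$
Writing instead $x'-x=(w'-w)+\hat m-(1-\lambda)m$, we obtain
$$2\langle\hat g,x'-x\rangle\ge\|\hat g\|^2+2\langle\hat g,\hat m\rangle-O(\|\hat g\|\sqrt D+D).$$
Since $\|\hat g\|\le\|a\|+\|\hat m\|$, the sum of these inequalities gives
$$2\langle a,x'-x\rangle\ge\|a\|^2+(1-\kappa'^2)r'^2-O\big((\|a\|+r')\sqrt D+D\big).$$
Young's inequality completes the proof. $\square$

## 3 Strong convergence theorems

With $p_k=(\mu,\sigma_k)$, scheme (1.3) reads $u_{k+1}=t_k-\alpha_kA_{p_k}t_k$. By Lemma 2.3(a), Lemma 2.2 applies to $x_k=u_k-q$ with $\varepsilon_k=0$. Hence, for every run,
$$E_N:=\sum_{j\ge N}\big(\|u_j-u_{j-1}\|^2+D_{p_j}(t_j)\big)\to0\quad\text{as }N\to\infty.\tag{3.1}$$
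For the basic schedule and constant $p$, the runs are the orbits of $R_p:=\frac12(I+S_p)$. Lemma 2.3(a) gives
$$\|R_px-q\|^2\le\|x-q\|^2-\tfrac12D_p(x).\tag{3.2}$$
Lemma 2.3(b) with $\vartheta=\frac12$ gives $\|R_px-R_px'\|^2\le\|x-x'\|^2+\frac12M_pD_p(x)$, where $M_p$ depends only on $p$ and $L$. Summing along the orbit of $x$, we get
$$\|R_p^kx-R_p^kx'\|^2\le\|x-x'\|^2+M_p\big(\|x-q\|^2-\|R_p^kx-q\|^2\big).\tag{3.3}$$

We now compare runs with different parameters.

**Theorem 3.1** *Consider two choices of parameters, the second marked by primes. Assume either that all $p_k$ and $p_k'$ equal one point $p$, or that the data are potential. There is a constant $M$, depending only on $L$ and the two choices, with the following property. For each run $\{u_j\}$ of the first choice and each $N\ge1$, there are a run $\{u'_k\}$ of the second choice and indices $k(j)\to\infty$ such that*
$$\|u_j-u'_{k(j)}\|^2\le ME_N,\quad\forall j\ge N.$$
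*For $N=1$ one can take $u'_1=u_1$.*

*Proof* In the first case let $\lambda=1$. In the second, let $[c,d]\subset(0,1)$ contain all weights of both choices, and let $\lambda=\min\{\mu'/\mu,c,1-d\}$. Then Lemma 2.3(b) applies to every pair $(p_j,p'_k)$, with a uniform constant.

Put $\theta_j=\sum_{i\ge j}\eta_j\cdots\eta_i$; such coefficients were used by Attouch and Cabot [21]. We have $\theta_j=\eta_j(1+\theta_{j+1})\le\eta/(1-\eta)$. Hence $z_j:=u_j+\theta_j(u_j-u_{j-1})$ satisfies
$$z_{j+1}=z_j-l_jA_{p_j}t_j,\qquad l_j:=(1+\theta_{j+1})\alpha_j\in[\alpha,1/(1-\eta)].\tag{3.4}$$
Divide $[0,\infty)$ into consecutive intervals $\mathcal I_N,\mathcal I_{N+1},\dots$ of lengths $l_j/\lambda$, closed on the left. For $\tau\in\mathcal I_j$ put
$$t(\tau)=t_j,\qquad b(\tau)=\lambda A_{p_j}t_j,\qquad D(\tau)=D_{p_j}(t_j),$$
and let $z(\tau)=z_N-\int_0^\tau b$. Then $z(\min\mathcal I_j)=z_j$, and Lemma 2.3(a) gives
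$$\int_0^\infty\big(\|t(\tau)-z(\tau)\|^2+\|b(\tau)\|^2+D(\tau)\big)\,d\tau=O(E_N).\tag{3.5}$$

Define $\theta'_k,l'_k$ from the second schedule. Divide $[0,\infty)$ again into consecutive intervals $\mathcal I'_1,\mathcal I'_2,\dots$ of lengths $l'_k$, and write $\operatorname{av}_k$ for the mean over $\mathcal I'_k$. Set $\tilde u_0=\tilde u_1=z_N$ and
$$\tilde\Delta_k=\tilde u_k-\tilde u_{k-1},\qquad\tilde t_k=\tilde u_k+\eta'_k\tilde\Delta_k,\qquad\tilde u_{k+1}=\tilde t_k-\alpha'_k\operatorname{av}_kb .$$
The computation behind (3.4) gives $\tilde u_k+\theta'_k\tilde\Delta_k=z(\min\mathcal I'_k)$. Also $\|\tilde\Delta_{k+1}\|\le\eta'\|\tilde\Delta_k\|+\|\operatorname{av}_kb\|$, so $\sum\|\tilde\Delta_k\|^2=O(E_N)$. On $\mathcal I'_k$, the squared oscillation of $z$ is at most $l'_k\int_{\mathcal I'_k}\|b\|^2$. Together with (3.5), these facts give
$$\sum_k\sup_{\tau\in\mathcal I'_k}\|z(\tau)-\tilde u_k\|^2+\sum_k\operatorname{av}_k\big(\|t-\tilde t_k\|^2+D\big)=O(E_N).\tag{3.6}$$

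Let $\{u'_k\}$ be the run of the second choice starting at $z_N$; note that $z_1=u_1$. Let $\vartheta$ be given by Lemma 2.2 for the second schedule. For $\tau\in\mathcal I'_k$ put $a(\tau)=A_{p'_k}t'_k-b(\tau)$. Lemma 2.3(b) with $\vartheta/2$, followed by Young's inequality, gives
$$2\langle a(\tau),t'_k-\tilde t_k\rangle\ge(1-\vartheta)\|a(\tau)\|^2-O\big(D(\tau)+\|t(\tau)-\tilde t_k\|^2\big).$$
Average over $\mathcal I'_k$ and use Jensen's inequality. By (3.6), Lemma 2.2 applies to $x_k=u'_k-\tilde u_k$ and $a_k=\operatorname{av}_ka$, with $x_1=0$ and $\sum\varepsilon_k=O(E_N)$. Hence $\sup_k\|u'_k-\tilde u_k\|^2=O(E_N)$.

Define $k(j)$ by $\min\mathcal I_j\in\mathcal I'_{k(j)}$. Each of $u_j-z_j$, $z_j-\tilde u_{k(j)}$ and $\tilde u_{k(j)}-u'_{k(j)}$ has squared norm $O(E_N)$, which proves the theorem. $\square$

**Theorem 3.2** *Under the standing assumptions on the data, the following hold.*

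(a) *The set $\mathrm{SC}$ is the same for all schedules.*

(b) *For each choice of parameters, the starting points of strongly convergent runs form a closed set.*

(c) *If $\mathcal H$ is separable, then $\mathrm{SC}$ is a $G_\delta$ subset of $\Pi$.*

(d) *Suppose that the data are potential. If all runs converge strongly for one choice of parameters, then they do so for every choice, including those with variable weights. In particular, $\mathrm{SC}=\emptyset$ or $\mathrm{SC}=\Pi$.*

*Proof* (a), (d). In Theorem 3.1, suppose that all runs of the second choice converge strongly. Then each run of the first satisfies $\limsup_{i,j\to\infty}\|u_i-u_j\|\le2\sqrt{ME_N}$ for every $N$. By (3.1) it is a Cauchy sequence.

(b) Let $\{u_k^{(i)}\}_k$ be runs with $u^{(i)}_1\to u_1$. Apply Lemma 2.2 with $x_k=u^{(i)}_k-u_k$, $a_k=A_{p_k}t^{(i)}_k-A_{p_k}t_k$ and
$$\varepsilon_k^{(i)}=\max\big\{0,(1-\vartheta)\|a_k\|^2-2\langle a_k,\bar x_k\rangle\big\}.$$
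For fixed $k$, continuity gives $\varepsilon^{(i)}_k\to0$. Lemma 2.3(b) gives the summable bound $\varepsilon^{(i)}_k\le MD_{p_k}(t_k)$. By dominated convergence, $\sup_k\|u^{(i)}_k-u_k\|\to0$. A uniform limit of Cauchy sequences is a Cauchy sequence.

(c) Use the basic schedule. By (3.2), which holds for every $q\in\Gamma$, and by Lemma 2.1, the orbit $\{R_p^kx\}$ converges strongly if and only if $\inf_k\operatorname{dist}(R_p^kx,\Gamma)=0$. If $X\subset\mathcal H$ is countable and dense, then (b) gives
$$\mathrm{SC}=\bigcap_{x\in X}\ \bigcap_{i\ge1}\ \bigcup_{k\ge1}\{p\in\Pi:\operatorname{dist}(R_p^kx,\Gamma)<1/i\}.$$
The sets in braces are open. $\square$

**Remark 3.3** (i) Let $h=0$ and $\mathcal C=\mathcal H$, and let $U,V$ be proximal mappings with a common fixed point. For the nonexpansive reflections $2U-I$ and $2V-I$, the basic schedule iterates $T_\sigma$, while the schedule $\alpha_k\equiv\frac14$, $\eta_k\equiv0$ iterates $\frac12(I+T_\sigma)$. By (a) and (d), strong convergence of all orbits of $T_\sigma$ is therefore independent of $\sigma\in(0,1)$. In [10] there are two projections with a common fixed point for which some orbit of $T_{1/2}$ does not converge strongly. So $\mathrm{SC}=\emptyset$ does occur in (d).

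(ii) If $\mathcal C=\mathcal H$ and $h,U,V$ are linear, then $S_p$ is linear, and it is nonexpansive by Lemma 2.3(a) with $q=0$. Hence $\mathrm{SC}=\Pi$ by [13, 14]. The constraint in the next section thus cannot be omitted while the mappings remain linear.

## 4 Main example

We now prove the converse of Theorem 3.2(c). Let $\ell^2_+$ be the cone of nonnegative sequences in $\ell^2$.

**Theorem 4.1** *Let $G$ be any $G_\delta$ subset of $\Pi$, and let $\mathcal H=\ell^2\times\ell^2$ and $\mathcal C=\ell^2_+\times\ell^2$. There exist a skew-adjoint linear operator $h$ with $\|h\|=L$, firmly nonexpansive linear operators $U,V$ mapping $\mathcal C$ into itself, and a point $u^*\in\mathcal C$, such that $\Gamma=\{0\}$ and the following hold for every schedule and every constant $p=(\mu,\sigma)\in\Pi$.*

(a) *If $p\in G$, every run converges strongly.*

(b) *If $p\notin G$, the starting points whose runs do not converge strongly form a dense open set containing $u^*$.*

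The example is assembled from finite-dimensional pieces, and we take $q=0$ throughout. A *cell* consists of:

- a Euclidean space $X=\mathbb Re_1\oplus\mathbb Re_2\oplus Y$, with the constraint set $X_+=\{(\xi_1,\xi_2,y):\xi_1,\xi_2\ge0\}$;
- a skew-adjoint operator of norm at most $L$ of the form
$$h(\xi_1,\xi_2,y)=\big(s\xi_2+\langle b,y\rangle,\ -s\xi_1,\ -\xi_1b+\Theta y\big),\tag{4.1}$$
where $s>0$, $0\ne b\in Y$ and $\Theta^*=-\Theta$;
- firmly nonexpansive linear operators $U,V$ on $X$ that leave $Y$ invariant and have fixed point space $\mathbb Re_1\oplus\mathbb Re_2$.

The *size* of the cell is $\max\{\|h\|,\|I-U\|,\|I-V\|\}$. The next lemma gives cells that carry $e_1$ close to $e_2$ for some parameters and absorb half of its norm for others.

**Lemma 4.2** *Let $K,K'\subset\Pi$ be disjoint compact sets and let $\varepsilon>0$. There are cells of arbitrarily small size, each with an integer $\bar k$, such that*
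$$\min_{1\le k\le\bar k}\|R_p^ke_1-e_2\|\le\varepsilon\quad(p\in K),\qquad\min_{1\le k\le\bar k}\|R_p^ke_1\|\le\tfrac12\quad(p\in K').$$

*Proof* By enlarging the sets, we may assume that both are nonempty.

*Step 1: the oscillators.* Let $Q_1,Q_2$ be left multiplication by the quaternions $\mathbf i,\mathbf j$ on $\mathbb R^4$. For $\zeta\in\mathbb R^2$, the operator $Q(\zeta)=\zeta_1Q_1+\zeta_2Q_2$ is skew-adjoint and $Q(\zeta)^2=-|\zeta|^2I$. Thus, for $\nu>0$,
$$(\nu I+Q(\zeta))^{-1}=\frac{\nu I-Q(\zeta)}{\nu^2+|\zeta|^2}.$$
Put $\rho=\frac12\operatorname{dist}(K,K')$. For $0<\nu<\rho$, let $Z$ be the finite set of points of $\nu\mathbb Z^2$ at distance at most $\rho$ from $K'$. On $Y=(\mathbb R^4)^Z$ define
$$W(p)=\bigoplus_{\zeta\in Z}\big(\nu I+Q(p-\zeta)\big),\qquad p\in\mathbb R^2.$$
This family is affine in $p$, and $\langle W(p)y,y\rangle=\nu\|y\|^2$. If every component of $b_0\in Y$ has squared norm $c_0\nu>0$, then
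$$\chi(p):=\langle b_0,W(p)^{-1}b_0\rangle=c_0\sum_{\zeta\in Z}\frac{\nu^2}{\nu^2+|p-\zeta|^2}.$$
For $p\in K$ the sum is at most $\nu^2|Z|/\rho^2$, which stays bounded as $\nu\to0$. For $p\in K'$, counting from a lattice point nearest to $p$ shows that the sum is at least
$$\sum_{j\in\mathbb Z^2,\ |j|+1\le\rho/\nu}\frac1{1+(|j|+1)^2}.$$
This tends to infinity as $\nu\to0$. Choosing first $c_0$ and then $\nu$ small, we obtain
$$\mu\chi(p)\le\varepsilon/4\quad(p\in K),\qquad\mu\chi(p)\ge20\quad(p\in K').\tag{4.2}$$

*Step 2: the cell.* We shall take $\Lambda$ large and then $s$ small. In (4.1) let $b=s\Lambda b_0$ and $\Theta=s\Lambda^2\bigoplus_ZQ_1$. On $Y$ put
$$U=I-s\Lambda^2W(0,0),\qquad V=I-s\Lambda^2W(0,1).$$
For small $s$ we have $\langle(I-U)y,y\rangle=s\Lambda^2\nu\|y\|^2\ge\|(I-U)y\|^2$, and likewise for $V$. So this is a cell, and its size is $O(s)$. Moreover $\mu h+I-T_\sigma=s\Omega_p$, where
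$$\Omega_p(\xi_1,\xi_2,y)=\big(\mu\xi_2+\mu\Lambda\langle b_0,y\rangle,\ -\mu\xi_1,\ -\mu\Lambda\xi_1b_0+\Lambda^2W(p)y\big).$$
The operator $\Omega_p$ is monotone and independent of $s$. Hence $\|I-s\Omega_p\|\le1+O(s^2)$.

*Step 3: following a curve.* By (3.2), $R_p$ maps $\{u\in X_+:\|u\|\le1\}$ into itself. For such $u$, the predictor satisfies $v=u+O(s)$. Since $T_\sigma$ commutes with $\mathcal P_{X_+}$,
$$S_pu=\mathcal P_{X_+}(u-s\Omega_pu)+O(s^2).$$
Let $g:[0,T]\to X_+$ be a $C^2$ curve, independent of $s$, with $\|\dot g+\Omega_pg\|\le\beta$. For $\tau\le T-s$, nonexpansiveness of the projection gives
$$\|S_pu-g(\tau+s)\|\le\|(I-s\Omega_p)(u-g(\tau))\|+s\beta+O(s^2).$$
Since $g(\tau+s/2)=\frac12(g(\tau)+g(\tau+s))+O(s^2)$, it follows that
$$\|R_pu-g(\tau+s/2)\|\le\|u-g(\tau)\|+s\beta/2+O(s^2).$$
Iterating $k=\lfloor2T/s\rfloor-1$ times yields
$$\|R_p^ke_1-g(T)\|\le\|e_1-g(0)\|+\beta T+O(s).\tag{4.3}$$

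*Step 4: two curves.* Take $g=(\xi_1,\xi_2,\mu\Lambda^{-1}\xi_1W(p)^{-1}b_0)$. Then
$$\dot g+\Omega_pg=\big(\dot\xi_1+\mu\xi_2+\mu^2\chi(p)\xi_1,\ \dot\xi_2-\mu\xi_1,\ \mu\Lambda^{-1}\dot\xi_1W(p)^{-1}b_0\big).$$
For $p\in K$, choose $\xi_1=\cos\mu\tau$, $\xi_2=\sin\mu\tau$ and $T=\pi/(2\mu)$. Then $g(T)=e_2$, and (4.2) and (4.3) give
$$\|R_p^ke_1-e_2\|\le\pi\varepsilon/8+O(1/\Lambda)+O_\Lambda(s).$$
For $p\in K'$, choose $T=1/(\mu^2\chi(p))$, $\xi_1=\exp(-\tau/T)$ and $\xi_2=0$. Then
$$\|R_p^ke_1\|\le\exp(-1)+\tfrac1{20}+O(1/\Lambda)+O_\Lambda(s).$$
The constants are uniform on the compact set $K\cup K'$, on which $T$ is also bounded above and away from zero. Since $\pi/8<1$ and $\exp(-1)+\frac1{20}<\frac12$, a large $\Lambda$ and any sufficiently small $s$ prove the lemma. $\square$

Next we join infinitely many cells in a chain.

**Lemma 4.3** *Let $K\subset\Pi$ be compact. On $\ell^2\times\ell^2$, with $\mathcal C=\ell^2_+\times\ell^2$, there are a skew-adjoint $h$ with $\|h\|\le L$ and firmly nonexpansive linear $U,V$ preserving $\mathcal C$, such that $\Gamma=\{0\}$ and:*

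(a) *if $p\in\Pi\setminus K$, then $R_p^ku\to0$ strongly for every $u$;*

(b) *if $p\in K$, then $\lim_k\|R_p^ke_m\|\ge1-M'_p2^{-m}$ for all $m\ge1$. Here $\{e_m\}$ is the standard basis of the first factor, and $M'_p$ depends only on $p$ and $L$.*

*Proof* Let $\Pi_n$ be increasing compact sets with union $\Pi$. Put
$$K'_n=\{p\in\Pi_n:\operatorname{dist}(p,K)\ge1/n\},\qquad\varepsilon_n=4^{-n},$$
where the distance to the empty set is infinite. The $n$th cell will come from Lemma 4.2 for $(K,K'_n,\varepsilon_n)$, and the sizes will have sum at most $L$.

Place the $n$th cell on the subspace $X_n=\mathbb Re_n\oplus\mathbb Re_{n+1}\oplus Y_n$ of $\ell^2\times\bigoplus_nY_n$, and identify the second factor with $\ell^2$. Extend $h_n$, $I-U_n$ and $I-V_n$ by zero on $X_n^\perp$, and set
$$h=\sum_nh_n,\qquad I-U=\sum_n(I-U_n),\qquad I-V=\sum_n(I-V_n).$$
The operators $U,V$ are the identity on the first factor and block diagonal on the second. So they are firmly nonexpansive and preserve $\mathcal C$. A point of $\Gamma$ has zero second component. By (1.2), the $Y_n$-component $-\xi_nb_n$ of its image under $h$ vanishes for every $n$. Hence $\Gamma=\{0\}$.

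Let $R_{p,n}$ be the mapping $R_p$ formed with the first $n$ cells only. It has two useful properties.

First, on $X_n\cap\mathcal C$ it agrees with the mapping $R_p$ of the $n$th cell alone. Indeed, for $n\ge2$ and $u\in X_n\cap\mathcal C$ we have $\sum_{j<n}h_ju=s_{n-1}\xi_ne_{n-1}$. Thus the earlier cells change the argument of each of the two projections only by a nonpositive multiple of $e_{n-1}$, which the projection removes.

Second, it leaves the finite-dimensional space $\mathcal H_n=X_1+\dots+X_n$ invariant. The truncated problem on $\mathcal H_n$ has solution set $\mathbb R_+e_{n+1}$. One inclusion follows as for $\Gamma$, and the other from $h_ne_{n+1}=s_ne_n$. By Lemma 2.1 and (3.2), $\operatorname{dist}(R_{p,n}^ku,\mathbb R_+e_{n+1})$ decreases to zero for $u\in\mathcal H_n$. By Dini's theorem, there is $k_n\ge\max\{n,\bar k_n\}$ such that this distance is at most $\varepsilon_n$ at $k=k_n$, for all $p\in\Pi_n$ and all $u$ in the unit ball of $\mathcal H_n$. The number $k_n$ depends only on the first $n$ cells.

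The mappings $R_p$ and $R_{p,n}$ are $2$-Lipschitz and preserve the unit ball. On that ball they differ by at most a constant, depending only on $L$, times the total size of the cells after the $n$th. Hence there is $\rho_n>0$, depending only on $n$, $k_n$ and $L$, such that total size at most $\rho_n$ implies
$$\|R_p^ku-R_{p,n}^ku\|\le\varepsilon_n\qquad(k\le k_n,\ \|u\|\le1,\ p\in\Pi).$$
Choose the cells recursively, the $j$th with size at most $2^{-j}\min\{L,\rho_1,\dots,\rho_{j-1}\}$. Then, for every $n$,
$$\min_{1\le k\le k_n}\|R_p^ke_n-e_{n+1}\|\le2\varepsilon_n\qquad(p\in K),\tag{4.4}$$
$$\min_{1\le k\le k_n}\|R_p^ke_n\|\le\tfrac34\qquad(p\in K'_n),\tag{4.5}$$
$$\operatorname{dist}(R_p^{k_n}u,\mathbb R_+e_{n+1})\le2\varepsilon_n\qquad(p\in\Pi_n,\ u\in\mathcal H_n,\ \|u\|\le1).\tag{4.6}$$

(a) Let $p\notin K$, so that $p\in K'_n$ for all large $n$. Take $u\in\bigcup_n\mathcal H_n$ with $\|u\|\le1$. The norms $\|R_p^ku\|$ decrease to some $r\ge0$. By (4.6), the points $x_n=R_p^{k_n}u$ satisfy $\|x_n-re_{n+1}\|\to0$. Since $R_p$ is positively homogeneous, (3.3) gives
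$$\sup_k\|R_p^kx_n-rR_p^ke_{n+1}\|^2\le\|x_n-re_{n+1}\|^2+M_p(\|x_n\|^2-r^2)\to0 .$$
But $\|R_p^kx_n\|\ge r$ for all $k$. So (4.5) yields $r\le\frac34r$, that is, $r=0$. Homogeneity, density and Theorem 3.2(b) extend the conclusion to all $u$.

(b) Let $p\in K$ and let $k$ attain the minimum in (4.4). Then $1-\|R_p^ke_n\|^2\le4\varepsilon_n$. By (3.3) with $x=e_n$, every $x'$ satisfies
$$\|R_p^kx'-e_{n+1}\|\le\|x'-e_n\|+2\big(\sqrt{M_p}+1\big)2^{-n}.$$
Apply this successively for $n=m,m+1,\dots$. At increasing times, the orbit of $e_m$ comes within $4(\sqrt{M_p}+1)2^{-m}$ of the unit vectors $e_{m+1},e_{m+2},\dots$. This proves (b). $\square$

*Proof of Theorem 4.1* Write $\Pi\setminus G$ as the union of an increasing sequence of compact sets $K_m$. Take the orthogonal sum over $m$ of the problems given by Lemma 4.3 for $K_m$. To make $\|h\|=L$, add one unconstrained summand $\mathbb R^2$ on which $U=V=0$ and $h$ is $L$ times the rotation by $\pi/2$. After relabelling coordinates, the data have the stated form and $\Gamma=\{0\}$. Every run splits into runs in the summands. Let $f_m$ be the vector $e_m$ of the $m$th summand, and put $u^*=\sum_m2^{-m}f_m$.

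(a) Let $p\in G$. By Lemma 4.3(a), runs with the basic schedule converge strongly from every point supported in finitely many summands. These points are dense, so Theorem 3.2(b) and (a) give the assertion.

(b) Let $p\notin G$, so that $p\in K_m$ for all large $m$. By Lemma 4.3(b), $r_m:=\lim_k\|R_p^kf_m\|\to1$. For the basic run from $f_m$, Lemma 2.3(a) and (3.2) give
$$E_1\le\frac32\sum_{k\ge0}D_p(R_p^kf_m)\le3(1-r_m^2).$$
Fix any schedule, and let $\{u'_k\}$ be its run from $f_m$. Theorem 3.1 with $N=1$ gives
$$\limsup_k\|u'_k\|\ge r_m-\sqrt{3M(1-r_m^2)},$$
where $M$ does not depend on $m$. The right side is positive for all large $m$, say for $m\ge m_0$.

By homogeneity, a run therefore fails to converge strongly to its weak limit $0$ whenever, for some $m\ge m_0$, the $m$th component of its starting point is $2^{-m}f_m$. Such starting points include $u^*$. They are dense, because the components of any vector tend to zero. Openness follows from Theorem 3.2(b). $\square$

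The same phenomenon occurs without the variational inequality, if the two mappings may be nonlinear.

**Corollary 4.4** *For every $G_\delta$ set $G_0\subset(0,1)$ there are nonexpansive mappings $\tilde U,\tilde V:\ell^2\to\ell^2$, with $0$ as their only common fixed point, such that for every schedule the iteration*
$$t_k=u_k+\eta_k(u_k-u_{k-1}),\qquad u_{k+1}=(1-\alpha_k)t_k+\alpha_k\big(\sigma\tilde Vt_k+(1-\sigma)\tilde Ut_k\big)$$
*with $\sigma\in(0,1)$ converges strongly from every starting point if and only if $\sigma\in G_0$.*

*Proof* Apply Theorem 4.1 to $G=(0,1/L)\times G_0$, and fix $\mu\in(0,1/L)$. Let $Jx$ be the unique solution of $w=\mathcal P_{\mathcal C}(x-\mu hw)$. Then $J$ is the resolvent of the sum of $\mu h$ and the normal cone operator of $\mathcal C$, so it is firmly nonexpansive. Put $\tilde U=UJ$ and $\tilde V=VJ$. A common fixed point $x$ satisfies $\|x\|^2\le\|Jx\|^2\le\|x\|^2-\|x-Jx\|^2$. Hence $Jx=x$ and $x\in\Gamma=\{0\}$.

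The proof of Lemma 2.3 uses the definition of $v$ only through $v\in\mathcal C$ and (2.4). Both hold for $v=w=Jx$. That lemma, (3.1) and Theorem 3.1 therefore remain valid when either of the two schemes uses $T_\sigma J$ in place of $S_p$. As in the proof of Theorem 3.2(a), all runs with $T_\sigma J$ converge strongly if and only if all runs with $S_p$ do. $\square$

**Remark 4.5** (i) Theorem 4.1 applies to $G=\{(\mu,\sigma)\in\Pi:\sigma\notin\mathbb Q\}$. The run from $u^*$ then converges strongly exactly when the weight is irrational. It also applies to a single point, to the complement of a point, and to a dense $G_\delta$ set of measure zero.

(ii) By Baire's theorem and Theorem 3.2(c), no problem in a separable space has $\mathrm{SC}=\{(\mu,\sigma)\in\Pi:\sigma\in\mathbb Q\}$.

(iii) Without separability, every subset $G\subset\Pi$ occurs. Take the orthogonal sum, over $p\in\Pi\setminus G$, of the examples for $\Pi\setminus\{p\}$. Vectors supported in finitely many summands are dense, so Theorem 3.2(b) gives $\mathrm{SC}=G$.

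**Concluding remark 4.6** For constant weights in separable Hilbert spaces, the sets of pairs $(\mu,\sigma)$ on which the weak convergence in [6] improves to strong convergence from every starting point are exactly the $G_\delta$ subsets of $\Pi$. Inertia and relaxation within the conditions of [6] have no effect on this set. For variable weights we have treated only potential data, where the step size and the weights have no effect either.

## References

1. Moudafi, A., Maingé, P.-E.: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**, Article ID 95453 (2006)
2. Moudafi, A.: Krasnoselski–Mann iteration for hierarchical fixed-point problems. Inverse Probl. **23**, 1635–1640 (2007)
3. Boţ, R.I., Csetnek, E.R., Hendrich, C.: Inertial Douglas–Rachford splitting for monotone inclusion problems. Appl. Math. Comput. **256**, 472–487 (2015)
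4. Dong, Q.L., Lu, Y.Y., Yang, J.: The extragradient algorithm with inertial effects for solving the variational inequality. Optimization **65**, 2217–2226 (2016)
5. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
6. AlNemer, G., Ali, R., Kazmi, K.R.: Inertial KM-type extragradient scheme for solving a variational inequality and a hierarchical fixed point problems. J. Inequal. Appl. **2021**, 38 (2021)
7. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel J. Math. **22**, 81–86 (1975)
8. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
9. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
10. Bauschke, H.H., Matoušková, E., Reich, S.: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715–738 (2004)
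11. Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
12. Bùi, M.N., Luo, H., Wang, X.: The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026)
13. Baillon, J.-B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1–9 (1978)
14. Bartz, S., Bauschke, H.H., Gao, Y.: Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817 (2025)
15. Passty, G.B.: Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. Houston J. Math. **7**, 103–110 (1981)
16. Alvarez, F., Peypouquet, J.: Asymptotic equivalence and Kobayashi-type estimates for nonautonomous monotone operators in Banach spaces. Discrete Contin. Dyn. Syst. **25**, 1109–1128 (2009)
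17. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369–376 (1978)
18. Ford, G.W., Kac, M., Mazur, P.: Statistical mechanics of assemblies of coupled oscillators. J. Math. Phys. **6**, 504–515 (1965)
19. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
20. Monteiro, R.D.C., Svaiter, B.F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755–2787 (2010)
21. Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**, 849–874 (2018)
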